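\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Learning via Sublevel Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the recovery of a function in a compact model class from finitely many linear measurements. Binev, Bonito, DeVore and Petrova proved that minimizing a suitably penalized loss over a rich enough set attains the optimal recovery error up to any factor larger than $2$. We give a simpler proof. One sublevel set of the loss contains both the minimizers and all functions consistent with the model and the data. As the penalty parameter decreases to zero, this compact set shrinks monotonically to the set of consistent functions, so near optimality follows from Cantor's intersection theorem. The quantitative form of the theorem is obtained with the original constants. The versions for general model classes, point values, noisy data and other losses are also proved, some in a stronger form.
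\end{abstract}

\section{Introduction}

Finitely many measurements say little about a function $f$ unless they come with prior knowledge. In optimal recovery \cite{MR,DPW}, this knowledge is that $f$ belongs to a compact subset $K$, the {\it model class}, of a Banach space $X$ whose norm measures the error. If all we know is that $f$ lies in a set $S$, then the best error we can hope to guarantee is the {\it Chebyshev radius}
\[
R(S)_X:=\inf_{z\in X}\,\sup_{g\in S}\|g-z\|_X .
\]

\subsection{The data and the benchmark}

Suppose that we observe $w=\lambda(f):=(\lambda_1(f),\dots,\lambda_m(f))$, where the $\lambda_j$ are linear functionals. The members of $K$ that match $w$ exactly, or to a tolerance $t$, form the sets
\[
K_w:=\{g\in K:\ \lambda(g)=w\},\qquad K(w,t):=\{g\in K:\ \|\lambda(g)-w\|\le t\},
\]
where $\|v\|^2:=\frac1m\sum_{j=1}^m v_j^2$. A function $\hat f$ is a {\it near optimal recovery with constant $C$} if
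\begin{equation}\label{nearopt}
\|f-\hat f\|_X\le C\,R(K_w)_X\quad\hbox{for all } f\in K_w .
\end{equation}

\subsection{Learning by penalized minimization}

Let $K$ be the unit ball of a norm $\|\cdot\|_Y$, and let $\Sigma$ be a set of approximants, such as splines or neural networks, for which $\Sigma\cap K$ approximates $K$ to accuracy $\mu^2$. The main theorem of Binev, Bonito, DeVore and Petrova \cite[Theorem 3.1]{BBDP} concerns the minimizers over $\Sigma$ of
\begin{equation}\label{loss}
\cL_\mu(g):=\|\lambda(g)-w\|+\mu\|g\|_Y .
\end{equation}
It states that if $R(K_w)_X>0$ and $C>2$, then these minimizers satisfy \eqref{nearopt} for small $\mu$. It also says, in terms of the radii $R(K(w,t))_X$, which $\mu$ are small enough. Any two points of a set are at most twice its radius apart, which suggests a question.

\medskip\noindent
{\bf Is there an evident set, with radius close to that of $K_w$, that contains both $K_w$ and all the minimizers?}
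\medskip

\noindent
The sublevel set $\{\cL_\mu\le\mu+\mu^2\}$ is such a set. Both the loss and the level vary with $\mu$, but dividing by $\mu$ shows that these sets are nested and that their intersection is $K_w$.

\subsection{Outline and earlier work}

The main theorem is proved in \S\ref{SS:convex}, using only the compactness lemma of \S\ref{S:Banach}. The other five near optimality theorems for loss minimization in \cite{BBDP} are treated in \S\ref{SS:general}--\S\ref{S:variants}. An example in \S\ref{S:example} shows that compactness cannot be dropped.

Let us compare the argument with what is known. The proof in \cite{BBDP}, the simplest complete one known to us, is already elementary. It has three stages. First, the limit $R(K(w,t))_X\to R(K_w)_X$ is proved by contradiction, using a subsequence and a Chebyshev center of $K_w$ (Lemma 2.2 there). Next, an error bound is proved for functions that nearly fit the data and are near $K$ (Theorem 2.4). Finally, the minimizer is rescaled into $K$ and shown to be such a function. Our proof of near optimality omits the second stage and the rescaling. It replaces the first stage by the finite intersection property, so it needs no subsequence and no Chebyshev center, which may fail to exist. We keep two ideas from \cite{BBDP}. One is the comparison of the minimizer with an approximant of $f$. The other is the passage to a nearby point of $K$, which in the main theorem now serves only to express the bound through $K(w,t)$.

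A second route to the qualitative statement is the convergence theory of discretized Tikhonov regularization; see P\"oschl, Resmerita and Scherzer \cite[Theorem 2.4]{PRS}. There one bounds the two terms of the loss, extracts a subsequence of minimizers, and identifies its limit. A further argument is then needed to get a threshold for $\mu$ valid for all admissible $\Sigma$, and the quantitative criterion does not follow.

Our tools are classical. Shrinking sublevel sets and Cantor's theorem underlie the well-posedness criterion of Furi and Vignoli \cite{FV}; see also \cite{DZ}. For a fixed penalty parameter, the finite intersection property is a standard way to prove that minimizers exist (see e.g.\ \cite{M}). The observation added here is that the level $\mu+\mu^2$ gives a family which is monotone in the penalty parameter and shrinks exactly to $K_w$.

\section{The Banach space setting}\label{S:Banach}

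Let $K\subset X$ be compact and let $w\in\lambda(K)$. As in \cite{BBDP}, the functionals $\lambda_j\in X^*$ have norm one, so that
\begin{equation}\label{Lip}
\|\lambda(g)-\lambda(h)\|\le\|g-h\|_X,\quad g,h\in X.
\end{equation}
We write $\dist(K,\Sigma)_X:=\sup_{f\in K}\inf_{g\in\Sigma}\|f-g\|_X$. By the triangle inequality,
\begin{equation}\label{diam}
\|g-h\|_X\le 2R(S)_X,\quad g,h\in S.
\end{equation}

\begin{lemma}\label{L:nested}
Let $S_t$, $t>0$, be compact subsets of $X$ that decrease, as $t$ decreases to $0$, to a nonempty intersection $S$. Then $R(S_t)_X\to R(S)_X$ as $t\to0^+$.
\end{lemma}

\begin{proof}
If $r>R(S)_X$, then some open ball $B$ of radius $r$ contains $S$. The nested compact sets $S_t\setminus B$ have empty intersection, so one of them is empty by Cantor's theorem. Hence $R(S)_X\le R(S_t)_X\le r$ for all small $t$.
\end{proof}

\section{Near optimality of the discrete minimizers}

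\subsection{Convex model classes}\label{SS:convex}

Assume that the compact set $K=U(Y)$ is the closed unit ball of a normed space $Y\subset X$, and let $C_0$ satisfy $\|g\|_X\le C_0\|g\|_Y$ on $Y$. We put $\|g\|_Y:=\infty$ outside $Y$. Then $\|\cdot\|_Y$ is lower semicontinuous on $X$, because its sublevel sets $tK$ are closed. The following is \cite[Theorem 3.1]{BBDP}, including its quantitative part.

\begin{theorem}\label{T:main}
Let $K=U(Y)$ and $\mu>0$. Let $\Sigma\subset X$ satisfy $\dist(K,\Sigma\cap K)_X<\delta\le\mu^2$, and let $\hat f$ be any minimizer of the loss \eqref{loss} over $\Sigma$.
\begin{enumerate}
\item[\rm(i)] If $R(K_w)_X>0$ and $C>2$, then \eqref{nearopt} holds for all $\mu$ below a positive threshold that does not depend on $\Sigma$ or $\hat f$.
\item[\rm(ii)] For every $\mu$, with $\e:=\mu\max(C_0,1+\mu)$, we have
\begin{equation}\label{quant}
\|f-\hat f\|_X\le\e+2R(K(w,2\e))_X,\quad f\in K_w .
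\end{equation}
Thus \eqref{nearopt} holds whenever the right side is at most $CR(K_w)_X$. This right side tends to $2R(K_w)_X$ as $\mu\to0^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider the sublevel set
\[
S_\mu:=\{g\in X:\ \cL_\mu(g)\le\mu+\mu^2\}
=\Big\{g\in X:\ \|g\|_Y+\frac{\|\lambda(g)-w\|}{\mu}\le1+\mu\Big\}.
\]
It is a closed subset of $(1+\mu)K$, hence compact. The second description shows that $S_\mu$ decreases to $K_w$ as $\mu$ decreases to $0$.

Let $f\in K_w$. Some element of $\Sigma\cap K$ is within $\mu^2$ of $f$, and by \eqref{Lip} its loss is at most $\mu^2+\mu$. Hence $\hat f\in S_\mu$. Since $f\in S_\mu$ as well, \eqref{diam} and Lemma \ref{L:nested} give
\[
\|f-\hat f\|_X\le 2R(S_\mu)_X\longrightarrow 2R(K_w)_X,\quad \mu\to0^+ .
\]

(ii) Since $\hat f\in S_\mu$, we have $\|\lambda(\hat f)-w\|\le\e$ and $\hat f=h+\mu h$ with $h\in K$. As $\|\mu h\|_X\le\e$, both $h$ and $f$ lie in $K(w,2\e)$, and \eqref{quant} follows from \eqref{diam}. The limit is Lemma \ref{L:nested} for the sets $K(w,t)$.
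\end{proof}

\begin{remark}
The proof uses only that $\hat f\in S_\mu$. An optimization algorithm may therefore stop at the first iterate whose loss is at most $\mu+\mu^2$, and no minimizer needs to exist. This includes the inexact minimizers of \cite[Remark 3.2]{BBDP}.
\end{remark}

\subsection{Arbitrary compact model classes}\label{SS:general}

For a general compact set $K$, the loss proposed in \cite{BBDP} is
\[
\cL_K(g):=\|\lambda(g)-w\|+\dist(g,K)_X .
\]
The sublevel set $\{\cL_K\le t\}$ need not be compact, but its intersection with $K$ is the compact set $K(w,t)$. Moreover, moving $g$ to a nearest point $h\in K$ does not increase the loss, because \eqref{Lip} gives
\begin{equation}\label{project}
\|\lambda(h)-w\|\le\|\lambda(g)-w\|+\|g-h\|_X=\cL_K(g).
\end{equation}
This is the mechanism of Clarke's exact penalty principle \cite[Proposition 2.4.3]{C}. It yields \cite[Theorem 3.4]{BBDP}, with $K(w,2\delta)$ in place of the larger set $K(w,4\delta)$.

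\begin{theorem}\label{T:general}
Let $\dist(K,\Sigma)_X<\delta$ and let $\hat f$ minimize $\cL_K$ over $\Sigma$. Then
\[
\|f-\hat f\|_X\le2\delta+2R(K(w,2\delta))_X,\quad f\in K_w .
\]
If $R(K_w)_X>0$ and $C>2$, then the right side is at most $CR(K_w)_X$ for all small $\delta$.
\end{theorem}

\begin{proof}
An element of $\Sigma$ within $\delta$ of $f$ has loss at most $2\delta$, so $\cL_K(\hat f)\le2\delta$. By \eqref{project}, a point of $K$ nearest to $\hat f$ lies in $K(w,2\delta)$ and is within $2\delta$ of $\hat f$. Now apply \eqref{diam} and Lemma \ref{L:nested} to the sets $K(w,2\delta)$.
\end{proof}

\section{Data given by point values}\label{S:points}

Let $\Omega\subset\R^d$ be compact and let $\lambda(g):=(g(x_1),\dots,g(x_m))$ with $x_j\in\Omega$. Assume that $K$ is compact in $C(\Omega)$, that $\Sigma\subset C(\Omega)$, and that $\|g\|_X\le C_X\|g\|_{C(\Omega)}$ on $C(\Omega)$. The typical case is $X=L_p(\Omega)$. The next statement contains \cite[Theorems 4.4 and 4.5]{BBDP}.

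\begin{theorem}\label{T:points}
In this setting, the following hold for every $f\in K_w$.
\begin{enumerate}
\item[\rm(i)] Let $K=U(Y)$, with $\|g\|_{C(\Omega)}\le C_Y$ on $K$, and let $\dist(K,\Sigma\cap K)_{C(\Omega)}<\delta\le\mu^2$. If $\hat f$ minimizes $\cL_\mu$ over $\Sigma$ and $\e:=\mu\max(C_Y,1+\mu)$, then
\[
\|f-\hat f\|_X\le C_X\e+2R(K(w,2\e))_X .
\]
\item[\rm(ii)] Let $\dist(K,\Sigma)_{C(\Omega)}<\delta$. If $\hat f$ minimizes $\|\lambda(g)-w\|+\dist(g,K)_{C(\Omega)}$ over $\Sigma$, then
\[
\|f-\hat f\|_X\le 2C_X\delta+2R(K(w,2\delta))_X .
\]
\end{enumerate}
The right sides tend to $2R(K_w)_X$ as $\mu\to0^+$ and $\delta\to0^+$, respectively. Hence, if $R(K_w)_X>0$ and $C>2$, then \eqref{nearopt} holds once these parameters are small.
\end{theorem}

\begin{proof}
Point evaluations have norm one on $C(\Omega)$, so the proofs of Theorems \ref{T:main} and \ref{T:general} apply in that space. In case (i) they give $h\in K(w,2\e)$ with $\|\hat f-h\|_{C(\Omega)}\le\e$. In case (ii) they give $h\in K(w,2\delta)$ with $\|\hat f-h\|_{C(\Omega)}\le2\delta$. Both bounds then follow from \eqref{diam}. For the limits, note that $\{g\in C(\Omega):\|g-z\|_X<r\}$ is open in $C(\Omega)$ for each $z\in X$. Thus Lemma \ref{L:nested} and its proof remain valid for compact subsets of $C(\Omega)$ with radii measured in $X$.
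\end{proof}

\section{Noisy data}

We stay in the setting of \S\ref{S:points}, but now observe a vector $\tilde w$ with $\|\tilde w-\lambda(f)\|\le\gamma$. The candidates for $f$ form the set $K(\tilde w,\gamma)$, whose radius is the new benchmark. The loss, which does not involve $\gamma$, is
\[
\cL_{K,\tau}(g):=\tau\|\lambda(g)-\tilde w\|+\dist(g,K)_{C(\Omega)} .
\]
We obtain \cite[Theorem 5.1]{BBDP}, without the assumption $\gamma\le1$ made there.

\begin{theorem}
Let $0<\tau\le1$, let $\dist(K,\Sigma)_{C(\Omega)}<\delta\le\tau^2$, and let $\hat f$ minimize $\cL_{K,\tau}$ over $\Sigma$. Then, with $t:=\gamma+2\tau$,
\[
\|f-\hat f\|_X\le C_X\tau t+2R(K(\tilde w,t))_X,\quad f\in K(\tilde w,\gamma).
\]
If $R(K(\tilde w,\gamma))_X>0$ and $C>2$, then the right side is at most $CR(K(\tilde w,\gamma))_X$ for all small $\tau$.
\end{theorem}

\begin{proof}
Comparison with an element of $\Sigma$ within $\delta$ of $f$ gives $\cL_{K,\tau}(\hat f)\le\tau(\gamma+\delta)+\delta\le\tau t$. Let $h\in K$ be nearest to $\hat f$ in $C(\Omega)$. Then $\|\hat f-h\|_{C(\Omega)}\le\tau t$ and, since $\tau\le1$,
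\[
\tau\|\lambda(h)-\tilde w\|\le\tau\|\lambda(\hat f)-\tilde w\|+\|\hat f-h\|_{C(\Omega)}=\cL_{K,\tau}(\hat f)\le\tau t .
\]
So $h$ and $f$ lie in $K(\tilde w,t)$, and \eqref{diam} gives the bound. The last assertion is Lemma \ref{L:nested}, in the form used in \S\ref{S:points}, for the sets $K(\tilde w,\gamma+2\tau)$.
\end{proof}

\section{Other loss functions}\label{S:variants}

We return to the setting of \S\ref{S:Banach}. The proof of Theorem \ref{T:main}(i) needs neither homogeneity nor convexity of the penalty. Let $P:X\to[0,\infty]$ be any function for which the sets $\{P\le c\}$, $0\le c<\infty$, are compact. For a fixed $\alpha>0$, put
\[
K:=\{g\in X:\ P(g)\le1\},\qquad \cL'_\mu(g):=\|\lambda(g)-w\|^\alpha+\mu P(g).
\]
The choice $P=\|\cdot\|_Y^\beta$, $\beta>0$, in the next theorem gives \cite[Theorem 6.2]{BBDP}, including its assertion on inexact minimization.

\begin{theorem}
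Let $\dist(K,\Sigma\cap K)_X<\delta$ and let $\hat f$ satisfy $\cL'_\mu(\hat f)\le\inf_\Sigma\cL'_\mu+\eta$, where $\eta\ge0$ and $\delta^\alpha+\eta\le\mu^2$. If $R(K_w)_X>0$ and $C>2$, then \eqref{nearopt} holds for all small $\mu$.
\end{theorem}

\begin{proof}
The sets
\[
S'_\mu:=\{\cL'_\mu\le\mu+\mu^2\}=\{g\in X:\ P(g)+\mu^{-1}\|\lambda(g)-w\|^\alpha\le1+\mu\}
\]
are closed subsets of the compact sets $\{P\le1+\mu\}$, and they decrease to $K_w$. Approximating an element of $K_w$ from $\Sigma\cap K$ gives $\inf_\Sigma\cL'_\mu\le\delta^\alpha+\mu$, so $\hat f\in S'_\mu$. Now apply \eqref{diam} and Lemma \ref{L:nested}.
\end{proof}

\section{An example}\label{S:example}

One might hope to remove the appeal to compactness as well. However, Theorem \ref{T:main}(i) is false if $K$ is only closed and bounded. Let $Y=\ell_1$, with unit vectors $e_n$, and fix $0<a\le1$. Let $X$ be $\ell_1$ with the equivalent norm below, and take a single measurement $\lambda$:
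\[
\|x\|_X:=|x_1+x_2|+a|x_1-x_2|+\sum_{n\ge3}|x_n|,\qquad
\lambda(x):=x_1+x_2+\sum_{n\ge3}\Big(1-\frac1n\Big)x_n .
\]
Then $\lambda$ has norm one on both $X$ and $Y$. For $K=U(Y)$ and $w=1$, the set $K_w$ is the segment from $e_1$ to $e_2$, so $R(K_w)_X=a$.

Given $0<\mu<1$, put $\theta:=\mu^2/3$ and $\Sigma:=(1-\theta)K\cup\{e_n\}$ with $n\ge3$. Then $\dist(K,\Sigma\cap K)_X\le2\theta<\mu^2$. For $g\in(1-\theta)K$ we have
\[
\cL_\mu(g)\ge1-(1-\mu)\|g\|_Y\ge\mu+\theta(1-\mu),
\]
whereas $\cL_\mu(e_n)=\mu+1/n$. For large $n$, the minimizer is therefore $e_n$, and $\|e_1-e_n\|_X=2+a$. Thus \eqref{nearopt} fails for every $C<1+2/a$, however small $\mu$ is.

\section{Concluding remarks}

Near optimality in Theorem \ref{T:main} rests on two facts. Over-parameterization makes $\Sigma$ meet the sublevel set $S_\mu$, and compactness makes the radius of $S_\mu$ tend to that of $K_w$. For the first fact, it is enough that $\Sigma\cap K$ approximate a single element of $K_w$. As in \cite{BBDP}, the size of an admissible $\mu$ depends on $K$ and $w$, and we do not address the cost of finding a point of $\Sigma\cap S_\mu$.

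\end{document}
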